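# The Exact Tradeoff Between Efficiency and Fairness in Routing with User Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *stretch* of a driver is her travel time divided by that of a fastest route under the prevailing traffic. We determine how much stretch must be imposed, and on how many drivers, to keep the total travel time within a factor $R>1$ of the system optimum in every multicommodity network. The answer is an explicit curve $S_R$. Every instance has a flow within the factor $R$ in which, for all $r>1$ at once, at most a share $S_R(r)$ of each origin–destination pair has stretch $r$ or more. No point of this curve can be lowered. This holds for every class of latency functions that contains the constants and has bounded steepness and convex total arc costs, such as polynomials of bounded degree with nonnegative coefficients. The same flow satisfies every monotone, convex and closed constraint on the distribution of stretch under which the factor $R$ can be guaranteed. For these classes we also show that recommending system-optimal routes at random, and letting drivers reject them, is worst-case optimal for every distribution of tolerances. For latencies $\tau+bx^p$ with a common degree $p$, and for a symmetric nonseparable generalization, a flow attaining the curve is given by two convex programs of polynomial size.

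**Keywords:** selfish routing; route guidance; price of anarchy; fairness; constrained system optimum; multicommodity flows

## 1. INTRODUCTION

A route-guidance system can improve on selfish routing only by sending some drivers along routes that are not the fastest. Jahn, Möhring, Schulz, and Stier-Moses [9] proposed to minimize total travel time subject to *user constraints* that limit these detours. To keep the problem tractable, they measured detours with fixed estimates of travel times, called normal lengths. Schulz and Stier-Moses [16] analyzed this system. With equilibrium travel times as normal lengths, its solution costs no more than a user equilibrium, and it obeys the same unfairness bound as a system optimum. These results leave the motivating question open: what must drivers actually accept for the system to reach a given level of efficiency?

Two special cases have been studied in depth. In the first, all drivers accept the same stretch $\varphi$. This leads to the price of stability of approximate equilibria, which Christodoulou, Koutsoupias, and Spirakis [7] determined for polynomial latencies; see also [1, 5, 10]. In the second, a fixed share of drivers accepts any route and the others accept no detour. This is Stackelberg routing [14], for which guarantees in general networks were proved in [4, 11, 18]. The first line of work controls the size of the detours, and the second controls their number.

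Many natural requirements involve both. One may want to bound a percentile of the detours or their mean, to protect the guided drivers when only some drivers participate, or to respect tolerances that differ between people. Su et al. [17] showed that constraining average rather than maximum unfairness can lower the cost, and gave conditions for a strict improvement. Distributions of tolerances were considered by Bıyık et al. [3] on parallel roads. Kleer and Schäfer [12] bounded the *worst* approximate equilibrium of a heterogeneous population on series-parallel networks, and Cheng and Jiang [6] compared approximate with exact equilibria. To our knowledge, the best achievable efficiency in general networks was not known under any of these mixed requirements.

In this article, we determine it for all of them. Consider a class of latency functions that contains the constants and has bounded steepness and convex total arc costs. Given a target ratio $R>1$, the class enters only through one number $\Lambda=\Lambda(R)$, which is $2R-2\sqrt{R^2-R}$ for affine functions. In the worst case, the share of drivers that must bear stretch at least $r>1$ is exactly

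$$S_R(r)=\frac{\Lambda-Rr}{\Lambda-r}\quad\text{if } r<\Lambda/R,\qquad S_R(r)=0\quad\text{otherwise.}$$

In each instance, one flow meets this bound for all $r$. That flow is also worst-case optimal for every monotone, convex and closed constraint on the distribution of stretch, so a planner need not choose among them. For example, take affine latencies and $R=5/4$. There is always a flow in which no stretch exceeds $1.106$, the mean stretch is at most $1.011$, and at least $65\%$ of the drivers use a fastest route. Up to rounding, none of these numbers can be improved, even if the other two are given up.

The flow comes from a simple rule. Drivers are assigned at random to the routes of a system optimum, and anyone whose route exceeds her tolerance switches to a fastest one. The unfairness of system optima is the usual reason for not recommending them. Yet this rule, which needs no knowledge of tolerances, has the same worst-case ratio as the best planner who knows every driver's tolerance.

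Section 2 introduces the model and constructs the tight instances. Section 3 analyzes recommendations that drivers may reject, also under incomplete information. Section 4 proves the main theorem and derives exact prices for specific constraints. For polynomials, allowing a mean detour of $\varepsilon$ lowers the worst-case ratio by order $\sqrt\varepsilon$, whereas allowing a maximum detour of $\varepsilon$ lowers it by order $\varepsilon$. Section 4.2 gives the convex programs. Section 4.3 gives an exact bicriteria version for arbitrary continuous nondecreasing latencies.

## 2. PRELIMINARIES

An instance consists of a directed multigraph $G=(N,A)$, a set $K$ of origin–destination (OD) pairs with demands $d_k>0$, and a latency function $\ell_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for each arc. All latency functions are continuous and nondecreasing. Let $\mathcal P_k\neq\emptyset$ be the set of simple paths of OD pair $k$. A flow $x$ distributes each demand $d_k$ over $\mathcal P_k$. We write $x_P$ for the flow on a path, $x_a$ for the load of an arc, and

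$$\ell_P(x)=\sum_{a\in P}\ell_a(x_a),\qquad T_k(x)=\min_{P\in\mathcal P_k}\ell_P(x),\qquad C(x)=\sum_{a\in A}\ell_a(x_a)x_a .$$

A system optimum $f^{\rm SO}$ minimizes $C$. The *stretch* of $P\in\mathcal P_k$ is $\ell_P(x)/T_k(x)\in[1,\infty]$, where $0/0=1$. Thus a user equilibrium is a flow in which all drivers have stretch $1$. The unfairness of [16] compares a driver only with used paths of her OD pair, so it is at most the maximum stretch.

The stretches of a group of drivers form a finitely supported probability distribution on $[1,\infty]$. A *user constraint* is a nonempty set $\mathcal U$ of such distributions with three properties.

- It is *monotone*: lowering the stretch of some drivers preserves membership.
- It is *convex*: mixtures of members are members.
- It is *closed* under limits of distributions on a fixed finite set.

Upper bounds on the maximum, on a percentile, or on the mean of a nondecreasing function of the stretch are user constraints. So is any intersection of user constraints.

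A flow *satisfies* $\mathcal U$ if the distribution of each OD pair belongs to $\mathcal U$. It satisfies $\mathcal U$ *in aggregate* if the distribution of the whole population does. By convexity, the first property implies the second. We write $\pi(\sigma,r)$ for the distribution that gives stretch $r$ to a share $\sigma$ and stretch $1$ to the rest.

### 2.1. The Price of a User Constraint

Fix a class $\mathcal L$ of latency functions. A ratio $R>1$ is *attainable* under $\mathcal U$ if every instance with latencies in $\mathcal L$ has a flow $x$ that satisfies $\mathcal U$ and has $C(x)\le R\,C(f^{\rm SO})$. The *price* of $\mathcal U$ is the infimum of the attainable ratios. If $\mathcal U$ allows only stretch $1$, this is the price of anarchy $\alpha(\mathcal L)$ [8, 13, 15].

For $R\ge1$, let $\Lambda(R)$ be the smallest $\Lambda\ge1$ such that

$$v\,\ell(v)\le R\,u\,\ell(u)+\Lambda\,(v-u)\,\ell(v)\qquad\text{for all }\ell\in\mathcal L,\ 0\le u<v, \tag{2.1}$$

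with $\Lambda(R)=\infty$ if there is none. With $\Lambda=R$, this is the inequality behind the price of anarchy [8, 13]. Two-parameter versions appear in the analysis of Stackelberg routing [4].

The function $\Lambda(R)$ is nonincreasing. We call $\Lambda(1)$ the *steepness* of $\mathcal L$; for differentiable functions it is the constant $\gamma(\mathcal L)$ of [16]. We call $\mathcal L$ *regular* if it contains all nonnegative constants, its steepness is finite, and $v\ell(v)$ is convex for each $\ell\in\mathcal L$.

**Lemma 2.1.** *Let $p\ge1$ and $R>1$. For polynomials of degree at most $p$ with nonnegative coefficients, and for the subclass of functions $\tau+bx^p$, the value $\Lambda(R)$ is the unique solution in $(1,p+1)$ of*

$$\frac{p^p\,\Lambda^{p+1}}{(p+1)^{p+1}(\Lambda-1)^p}=R. \tag{2.2}$$

**Proof.** Inequality (2.1) is linear in $\ell$ and holds for $u=0$. It therefore suffices to consider monomials and, by scaling, $u=1$. It then reads $v^j(\Lambda-(\Lambda-1)v)\le R$ for $v>1$, and the case $j=p$ implies the others.

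For $1<\Lambda<p+1$, the maximum is reached at $v=p\Lambda/((p+1)(\Lambda-1))>1$ and equals the left side of (2.2). That expression decreases strictly from $\infty$ to $1$ on this interval. ∎

For $R>1$ and $1\le\Lambda<\infty$, define

$$S_{R,\Lambda}(r)=\frac{\Lambda-Rr}{\Lambda-r}\quad\text{for }1\le r<\Lambda/R,$$

and $S_{R,\Lambda}(r)=0$ for all other $r\in[1,\infty]$. This function is continuous and nonincreasing, with values in $[0,1)$. For $\sigma\in[0,1]$ and $1\le r<\infty$,

$$\sigma\ge S_{R,\Lambda}(r)\iff \sigma+(1-\sigma)\frac{\Lambda}{r}\le R. \tag{2.3}$$

When $\Lambda=\Lambda(R)$, we write $S_R$.

### 2.2. Tight Instances

Our instances are built from Pigou's two-arc network. We separate the drivers who should stay on the congestible arc from those who should leave it, and we make the first group a negligible part of the population.

Fix $R>1$, $r>1$ and $\sigma\in(0,1)$, and set

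$$\lambda=\frac{r(R-\sigma)}{1-\sigma}>r .$$

By (2.3), $\lambda<\Lambda$ holds exactly when $\sigma<S_{R,\Lambda}(r)$. Suppose that $h(y)=y\ell(y)$ is convex, and that $0<u<v$ and $M\ge h(u)$ satisfy

$$h(v)>M+\lambda(v-u)\ell(v). \tag{2.4}$$

Put $m=(v-u)/(1-\sigma)$ and $c=r\ell(v)>0$.

The network has $J$ *bottleneck* arcs $(b_j,b_j')$ with latency $\ell$ and a *bypass* $(s,t)$ with constant latency $c$. It also has zero-latency arcs $(s,b_j)$ and $(b_j',t)$ for $j\le J$, and $(b_j',b_{j+1})$ for $j<J$. There are two OD pairs.

- The first is $(b_1,b_J')$, with demand $u$. Its only path traverses all bottlenecks.
- The second is $(s,t)$, with demand $Jm$.

**Lemma 2.2.** *In this instance, every flow of cost at most $J(M+Rmc)$ gives stretch at least $r$ to more than a share $\sigma$ of the second OD pair.*

**Proof.** Since $\lambda(v-u)\ell(v)=(R-\sigma)mc$, inequality (2.4) says that $h(v)+\sigma mc>M+Rmc$. A flow $x$ as in the statement therefore satisfies

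$$C(x)<J\,(h(v)+\sigma mc). \tag{2.5}$$

Let $\sigma'$ be the share of the second OD pair on the bypass, and suppose that $\sigma'\le\sigma$. Every other $s$–$t$ path contains a bottleneck, so the average bottleneck load is at least

$$v'=u+(1-\sigma')m=v+(\sigma-\sigma')m .$$

By (2.4), the average slope of $h$ on $[u,v]$ exceeds $\lambda\ell(v)>c$. Convexity gives $h(v')\ge h(v)+c(v'-v)$. By Jensen's inequality and the monotonicity of $h$,

$$C(x)\ge J\,(h(v')+\sigma'mc)\ge J\,(h(v)+\sigma mc),$$

contradicting (2.5). Hence $\sigma'>\sigma$.

Inequality (2.5) now implies that some bottleneck has load below $v$. The $s$–$t$ path that uses only this bottleneck takes time at most $\ell(v)$. The bypass thus has stretch at least $r$. ∎

**Theorem 2.3.** *Let $\mathcal L$ be regular, $R>1$, $r>1$, and $0\le\delta<S_R(r)$. There is an instance with latencies in $\mathcal L$ and two OD pairs in which every flow of cost at most $R\,C(f^{\rm SO})$ gives stretch at least $r$ to more than a share $\delta$ of all drivers.*

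**Proof.** Choose $\sigma\in(\delta,S_R(r))$, so that $1<\lambda<\Lambda(R)$. By the definition of $\Lambda(R)$, inequality (2.4) holds with $M=Rh(u)$ for some $\ell\in\mathcal L$ and $0\le u<v$. Since $\lambda>1$, we have $u>0$.

Sending the whole second OD pair over the bypass costs $J(h(u)+mc)$. Hence $R\,C(f^{\rm SO})\le J(M+Rmc)$, and Lemma 2.2 applies. The affected share of all drivers exceeds $\sigma Jm/(Jm+u)$, which is larger than $\delta$ for large $J$. ∎

## 3. EFFICIENCY

### 3.1. Recommendations That Drivers May Reject

Each driver has a tolerance in $[1,\infty]$, the largest stretch that she accepts. Let $\Phi$ be the tolerance of a random driver, and assume that its distribution is the same for every OD pair. The planner picks a flow $f$ and assigns the drivers of each OD pair to its paths at random. The $f_Q$ drivers who are offered a path $Q$ then have this same distribution of tolerances.

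An *outcome* of recommending $f$ is a flow $x$ of the following form. For every $Q\in\mathcal P_k$ with $f_Q>0$, a share $\sigma_Q$ of the drivers offered $Q$ follow it, the others use paths of latency $T_k(x)$, and

$$\Pr\left[\frac{\ell_Q(x)}{\Phi}<T_k(x)\right]\le\sigma_Q\le\Pr\left[\frac{\ell_Q(x)}{\Phi}\le T_k(x)\right]. \tag{3.1}$$

Here $1/\infty=0$. If $T_k(x)>0$ and $Q$ has stretch $r$, this says that $\Pr[\Phi>r]\le\sigma_Q\le\Pr[\Phi\ge r]$. Compliance thus varies from path to path, and rejections can cause further rejections by changing travel times.

**Lemma 3.1.** *An outcome exists for every flow $f$ and every distribution of $\Phi$.*

**Proof.** The behavior of the drivers offered $Q\in\mathcal P_k$ is a point of a simplex, with one coordinate for following $Q$ and one for switching to each $P\in\mathcal P_k$. A point of the product of these simplices induces a flow $x$. Map it to the set of points that satisfy (3.1) for this $x$ and switch only to paths that are fastest under $x$.

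These sets are nonempty and convex. By Fatou's lemma, the left side of (3.1) is lower semicontinuous in $x$ and the right side is upper semicontinuous. A path that is not fastest under $x$ is not fastest near $x$. The map therefore has a closed graph, and Kakutani's theorem gives a fixed point. ∎

We say that $\Phi$ *covers* a curve $S$ if $\Pr[\Phi\ge r]\ge S(r)$ for all $r>1$. The next lemma captures the tradeoff for a single path: if many drivers reject it, then their alternative must be much faster.

**Lemma 3.2.** *Suppose that $\Phi$ covers $S_{R,\Lambda}$. Let $n,e\ge0$, $0\le T\le n+e$, and $\Pr[(n+e)/\Phi<T]\le\sigma\le1$. Then*

$$\sigma(n+\Lambda e)+(1-\sigma)\Lambda T\le Rn+\Lambda e. \tag{3.2}$$

**Proof.** The case $T=0$ is immediate. Otherwise let $r=(n+e)/T\ge1$. The continuity of the curve gives $\sigma\ge\Pr[\Phi>r]\ge S_{R,\Lambda}(r)$. The left side of (3.2) equals

$$n\left(\sigma+(1-\sigma)\frac{\Lambda}{r}\right)+\Lambda e\left(\sigma+\frac{1-\sigma}{r}\right).$$

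The first parenthesis is at most $R$ by (2.3), and the second is at most $1$. ∎

The right side of (3.2) is linear in $n$ and $e$, and its coefficients do not depend on $\sigma$ or on the stretch. We can therefore add the inequality over paths with different rates of compliance and return to a sum over arcs.

**Lemma 3.3.** *Suppose that $\Phi$ covers $S_{R,\Lambda}$. Let $x$ be an outcome of recommending $f$, and let $E=\{a:x_a>f_a\}$. Then*

$$C(x)\le R\sum_{a\notin E}\ell_a(x_a)f_a+\sum_{a\in E}\ell_a(x_a)\bigl(x_a-\Lambda(x_a-f_a)\bigr). \tag{3.3}$$

**Proof.** Give arc $a$ the weight $w_a=\Lambda\ell_a(x_a)$ if $a\in E$, and $w_a=\ell_a(x_a)$ otherwise. For a recommended path $Q\in\mathcal P_k$, write $\ell_Q(x)=n_Q+e_Q$, where $e_Q$ is the time spent on arcs of $E$.

The path $Q$ has weight $n_Q+\Lambda e_Q$. Every fastest path of its OD pair has weight at most $\Lambda T_k(x)$. Lemma 3.2 gives

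$$\begin{aligned}\sum_a w_ax_a&\le\sum_k\sum_{Q\in\mathcal P_k}f_Q\bigl(\sigma_Q(n_Q+\Lambda e_Q)+(1-\sigma_Q)\Lambda T_k(x)\bigr)\\&\le\sum_Q f_Q\,(Rn_Q+\Lambda e_Q)\\&=R\sum_{a\notin E}\ell_a(x_a)f_a+\Lambda\sum_{a\in E}\ell_a(x_a)f_a .\end{aligned} \tag{3.4}$$

The left side equals $C(x)+(\Lambda-1)\sum_{a\in E}\ell_a(x_a)x_a$. Rearranging gives (3.3). ∎

**Theorem 3.4.** *Let $R>1$ and $\Lambda(R)<\infty$, and suppose that $\Phi$ covers $S_R$. In every instance with latencies in $\mathcal L$, every outcome $x$ of recommending a flow $f$ satisfies $C(x)\le R\,C(f)$.*

**Proof.** Each arc contributes at most $R\,\ell_a(f_a)f_a$ to (3.3). For $a\notin E$ this follows from monotonicity. For $a\in E$ it is (2.1) with $u=f_a$ and $v=x_a$. ∎

**Corollary 3.5.** *Let $\mathcal L$ be regular, let $R>1$, and fix a distribution of tolerances. Suppose that every instance admits an assignment of drivers to paths that respects each driver's tolerance and costs at most $R\,C(f^{\rm SO})$. Then, in every instance, every outcome of recommending $f^{\rm SO}$ costs at most $R\,C(f^{\rm SO})$.*

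**Proof.** Such an assignment gives stretch at least $r$ to a share of at most $\Pr[\Phi\ge r]$. By Theorem 2.3, $\Phi$ covers $S_R$. Now apply Theorem 3.4. ∎

### 3.2. Incomplete Information

The guarantee does not require drivers to observe travel times. Consider finitely many scenarios $\omega$, with probabilities $q_\omega$ and latency functions $\ell_a^\omega\in\mathcal L$. Drivers fall into finitely many groups. The members of group $i$ share an OD pair, a recommended path $Q_i$, and their information. The size $m_i^\omega\ge0$ of a group may depend on the scenario, which allows both random demands and private signals. Within each group and in every scenario, tolerances are distributed as $\Phi$.

Let $f^\omega$ be the flow obtained if everyone complies, and let $x^\omega$ be the actual flow. Up to normalization, group $i$ expects path $P$ to take time

$$t_i(P)=\sum_\omega q_\omega\, m_i^\omega\,\ell_P^\omega(x^\omega).$$

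Outcomes are defined as before, with $t_i$ in place of the path latencies. Each group behaves in the same way in all scenarios.

**Theorem 3.6.** *Let $R>1$ and $\Lambda(R)<\infty$, and suppose that $\Phi$ covers $S_R$. Outcomes exist, and each satisfies*

$$\sum_\omega q_\omega C^\omega(x^\omega)\le R\sum_\omega q_\omega C^\omega(f^\omega).$$

**Proof.** The proof of Lemma 3.1 applies with one simplex per group. Define the set $E$ and the weights $w$ separately in each scenario, and split $t_i(Q_i)=n_i+e_i$ accordingly. Let $T_i$ be the minimum of $t_i$ over the paths of the group's OD pair.

Group $i$ contributes at most $\sigma_i(n_i+\Lambda e_i)+(1-\sigma_i)\Lambda T_i$ to the expectation of $\sum_aw_ax_a$. By Lemma 3.2, this is at most $Rn_i+\Lambda e_i$. Summing over the groups shows that (3.4), and hence (3.3), holds in expectation. The arcwise bounds in the proof of Theorem 3.4 hold in every scenario. ∎

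## 4. FAIRNESS

### 4.1. One Flow for All User Constraints

We return to a planner who assigns routes directly. Call a flow *$S$-balanced* if each OD pair can be divided into finitely many groups, each with a stretch distribution $\pi(\sigma,r)$ such that $r=1$ or $\sigma\le S(r)$.

Since $S_R$ is nonincreasing, an $S_R$-balanced flow gives stretch at least $r>1$ to at most a share $S_R(r)$ of each OD pair. Balancedness is stronger than this tail bound, and the difference matters for constraints such as the mean.

**Theorem 4.1.** *Let $R>1$ and $\Lambda(R)<\infty$. Every instance with latencies in $\mathcal L$ has an $S_R$-balanced flow of cost at most $R\,C(f^{\rm SO})$.*

**Proof.** Give the drivers artificial tolerances with $\Pr[\Phi\ge r]=S_R(r)$ for all $r>1$, placing the remaining mass at $1$. Take an outcome of recommending $f^{\rm SO}$. Theorem 3.4 bounds its cost.

The drivers offered a path $Q$ of stretch $r$ have distribution $\pi(\sigma_Q,r)$. If $1<r\le\infty$, the upper bound in (3.1) gives $\sigma_Q\le S_R(r)$. ∎

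A user equilibrium is also balanced. By choosing the cheaper of the two flows, the planner keeps the guarantee of [16] that guidance never costs more than an equilibrium. We now come to the main result.

**Theorem 4.2.** *Let $\mathcal L$ be regular, let $\mathcal U$ be a user constraint, and let $R>1$. The following are equivalent.*

1. *The ratio $R$ is attainable under $\mathcal U$.*
2. *Every instance with latencies in $\mathcal L$ and two OD pairs has a flow of cost at most $R\,C(f^{\rm SO})$ that satisfies $\mathcal U$ in aggregate.*
3. *$\pi(S_R(r),r)\in\mathcal U$ for all $r>1$.*
4. *Every $S_R$-balanced flow satisfies $\mathcal U$.*

*In particular, the flow of Theorem 4.1 simultaneously satisfies all user constraints under which $R$ is attainable.*

**Proof.** Statement 1 implies statement 2 by convexity of $\mathcal U$.

Assume statement 2 and fix $r>1$. If $S_R(r)=0$, then $\pi(S_R(r),r)$ is the point mass at $1$, which belongs to every user constraint. Otherwise, Theorem 2.3 and monotonicity show that $\pi(\delta,r)\in\mathcal U$ for all $0\le\delta<S_R(r)$. Closedness gives statement 3.

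Assume statement 3. By monotonicity, the distribution of each group of a balanced flow lies in $\mathcal U$. By convexity, so does that of each OD pair. This is statement 4, which implies statement 1 by Theorem 4.1. ∎

Only the two-point distributions in a user constraint affect its price. Moreover, *the price of an intersection of user constraints is the supremum of their prices*. Statement 3 reduces the computation of a price to a problem in one variable.

**Corollary 4.3.** *Let $\mathcal L$ be regular, $R>1$, and $\Lambda=\Lambda(R)$. Let $\varphi\ge1$, $0\le\delta<1$ and $\varepsilon\ge0$. The ratio $R$ is attainable under each constraint below if and only if the corresponding condition holds.*

| | Constraint | Condition |
|---|---|---|
| (a) | Every stretch is at most $\varphi$ | $\Lambda\le\varphi R$ |
| (b) | At most a share $\delta$ has stretch above $\varphi$ | $(1-\delta)\Lambda\le\varphi(R-\delta)$ |
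| (c) | At most a share $\delta$ has stretch above $1$, and none above $\varphi$ | $\Lambda\le\min\{\varphi R,\ (R-\delta)/(1-\delta)\}$ |
| (d) | The mean stretch is at most $1+\varepsilon$ | $\sqrt{R(\Lambda-1)}-\sqrt{\Lambda(R-1)}\le\sqrt\varepsilon$ |
| (e) | For all $r>1$, at most a share $\Pr[\Phi\ge r]$ has stretch at least $r$ | $\Phi$ covers $S_R$ |

**Proof.** For (b), statement 3 of Theorem 4.2 says that $S_R(r)\le\delta$ for all $r>\varphi$. By continuity this means $S_R(\varphi)\le\delta$, and (2.3) gives the condition. Case (a) is (b) with $\delta=0$. Case (c) is the intersection of (a) with the case of (b) whose stretch threshold is $1$. Case (e) is immediate.

For (d), we need $(r-1)S_R(r)\le\varepsilon$ for all finite $r>1$. If $\Lambda\le R$, both this and the stated condition hold. Otherwise, put $y=\Lambda-r$ for $1<r<\Lambda/R$. Then

$$(r-1)S_R(r)=R(\Lambda-1)+\Lambda(R-1)-Ry-\frac{\Lambda(\Lambda-1)(R-1)}{y}.$$

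The variable $y$ ranges between $\Lambda(R-1)/R$ and $\Lambda-1$. The maximum is reached at the geometric mean of these endpoints and equals $\bigl(\sqrt{R(\Lambda-1)}-\sqrt{\Lambda(R-1)}\bigr)^2$. ∎

The two ends of the curve give familiar bounds. For affine latencies and $\varphi\le2$, case (a) gives the value $4/(\varphi(4-\varphi))$ of [7]. Case (b) with $\varphi=1$ gives $(1+\sqrt{1-\delta})^2/(1+2\sqrt{1-\delta})$, the guarantee of [11] for the Stackelberg strategy SCALE. Case (c) shows that partial participation and fairness to the participants together cost no more than the more expensive of the two.

Condition (a) is also exact for the unfairness measure of [16], by the two-arc example used in [7]. Suppose that $\varphi<r<\Lambda/R$. Choose $\ell,u,v$ that violate (2.1) with $rR$ in place of $\Lambda$, and route demand $v$ over two parallel arcs with latencies $\ell$ and $r\ell(v)$. A flow that uses both arcs has unfairness at least $r$. A flow that uses only one costs at least $v\ell(v)>R\,C(f^{\rm SO})$.

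When routes are assigned at random, constraint (d) bounds the expected travel time of *each* driver by $1+\varepsilon$ times the fastest. For small $\varepsilon$, this is much cheaper than the same bound on every trip.

**Corollary 4.4.** *Consider polynomials of degree at most $p\geq1$ with nonnegative coefficients. Let $\alpha$ be their price of anarchy and $\kappa=(p+1-\alpha)/p$. As $\varepsilon\to0$, the price of maximum stretch $1+\varepsilon$ is*

$$\alpha-\kappa\alpha\,\varepsilon+O(\varepsilon^2),$$

*and the price of mean stretch $1+\varepsilon$ is*

$$\alpha-2\kappa\sqrt{\alpha(\alpha-1)}\,\sqrt\varepsilon+O(\varepsilon).$$

**Proof.** By (2.2), $\Lambda(R)$ is smooth, and (a) with $\varphi=1$ gives $\Lambda(\alpha)=\alpha$. Differentiating (2.2) yields $\Lambda'(\alpha)=-(\alpha-1)/(p+1-\alpha)$. Hence

$$\Lambda(R)-R=(\alpha-R)/\kappa+O((\alpha-R)^2).$$

Condition (a) reads $\Lambda-R\le\varepsilon R$. Condition (d) reads $\Lambda-R\le\sqrt\varepsilon\,\bigl(\sqrt{R(\Lambda-1)}+\sqrt{\Lambda(R-1)}\bigr)$. Solving for equality near $R=\alpha$ gives both expansions. ∎

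For a detour of $2\%$, the exact conditions give the following prices.

| Latencies | No detours | Maximum stretch $1.02$ | Mean stretch $1.02$ |
|---|---|---|---|
| Affine | 1.333 | 1.316 | 1.223 |
| Degree 4 | 2.151 | 2.120 | 1.868 |

### 4.2. A Convex Program Based on Free-Flow Travel Times

Finding the cheapest flow with a given maximum stretch is NP-hard [1], and Theorem 4.1 relies on a fixed point. For the latency functions common in planning, convex programming suffices to attain the curve. The method also covers some of the interactions between arcs that were raised as an open direction in [16].

In this subsection, latencies have the form

$$\ell_a(x)=\tau_a+\frac{\partial H}{\partial x_a}(x). \tag{4.1}$$

Here $\tau_a\ge0$, and $H:\mathbb R^A_{\ge0}\to\mathbb R_{\ge0}$ is convex, continuously differentiable, nondecreasing, and homogeneous of degree $p+1$. The choice $H=\sum_ab_ax_a^{p+1}/(p+1)$ gives the functions $\tau_a+b_ax_a^p$. Terms such as $(x_a+\beta x_{a'})^{p+1}$ with $\beta\ge0$ model opposing or crossing traffic. By Euler's identity, $C(x)=\tau\cdot x+(p+1)H(x)$.

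Let $R>1$, let $\Lambda$ be given by Lemma 2.1, and put $\bar\sigma=S_R(1)<1$. First compute a system optimum $f$, decomposed into at most $|A|$ paths per OD pair. Let $\tau_Q=\sum_{a\in Q}\tau_a$ be the free-flow time of such a path. Then solve

$$\min\ \Lambda\bigl(\tau\cdot x+H(x)\bigr)-\sum_Q f_Q\,\tau_Q\bigl((\Lambda-1)\sigma_Q+(R-1)\ln(1-\sigma_Q)\bigr). \tag{4.2}$$

The variables are shares $\sigma_Q\in[0,\bar\sigma]$ and a flow $z$ for the demands $\sum_{Q\in\mathcal P_k}(1-\sigma_Q)f_Q$. The flow $x$ consists of $z$ together with $\sigma_Qf_Q$ units on each $Q$.

The objective is convex and the constraints are linear. The program has polynomial size when $z$ is written in arc variables, since cycles can be removed without increasing the objective. Its first term is a multiple of the potential of Beckmann et al. [2]. Discounting free-flow times in this potential goes back to [7]. Here the discount applies only to recommended paths and shrinks as more drivers follow them.

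**Theorem 4.5.** *For latencies of the form (4.1), every optimal solution of (4.2) yields an $S_R$-balanced flow $x$ with $C(x)\le R\,C(f^{\rm SO})$.*

**Proof.** The derivative of $(\Lambda-1)\sigma+(R-1)\ln(1-\sigma)$ is

$$g(\sigma)=\Lambda-\frac{R-\sigma}{1-\sigma}.$$

We have $g(\bar\sigma)\le0$, and if $\bar\sigma>0$ then $g\ge0$ on $[0,\bar\sigma]$. At an optimum, $z$ uses only fastest paths. Exchanging flow between $z$ and a recommended path $Q\in\mathcal P_k$ gives

$$\Lambda(\ell_Q(x)-T_k(x))\le\tau_Q\,g(\sigma_Q)\quad\text{if }\sigma_Q>0, \tag{4.3}$$

$$\Lambda(\ell_Q(x)-T_k(x))\ge\tau_Q\,g(\sigma_Q)\quad\text{if }\sigma_Q<\bar\sigma. \tag{4.4}$$

Inequality (4.4) also holds when $\sigma_Q=\bar\sigma$, because its left side is nonnegative.

To prove balancedness, suppose that $\sigma_Q>0$ and that $Q$ has stretch $r>1$. From $\tau_Q\le\ell_Q(x)$ and (4.3),

$$\ell_Q(x)\,\frac{R-\sigma_Q}{1-\sigma_Q}\le\Lambda T_k(x).$$

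Hence $r<\Lambda/R$ and $\sigma_Q(\Lambda-r)\le\Lambda-Rr$. This says that $\sigma_Q\le S_R(r)$.

To bound the cost, write $\ell_Q(x)=\tau_Q+e_Q$. Inequality (4.4) rearranges to

$$\sigma_Q(\tau_Q+\Lambda e_Q)+(1-\sigma_Q)\Lambda T_k(x)\le R\tau_Q+\Lambda e_Q .$$

Sum as in (3.4), with weights $w=\tau+\Lambda\nabla H(x)$. These satisfy $w_a\le\Lambda\ell_a(x)$, so

$$\tau\cdot x+\Lambda(p+1)H(x)\le R\,\tau\cdot f+\Lambda\nabla H(x)\cdot f. \tag{4.5}$$

For $\theta>0$, convexity gives $H(\theta f)\ge H(x)+\nabla H(x)\cdot(\theta f-x)$. By homogeneity, this is

$$\nabla H(x)\cdot f\le\theta^pH(f)+\frac p\theta H(x).$$

Take $\theta=p\Lambda/((p+1)(\Lambda-1))$. Then $\Lambda p/\theta=(\Lambda-1)(p+1)$, and $\Lambda\theta^p=R(p+1)$ by (2.2). Substituting into (4.5) gives $C(x)\le R\,C(f)$. ∎

The tight instances for the functions $\tau+bx^p$ are of the form (4.1). Theorem 4.2 and its corollaries therefore hold for this nonseparable family as well, with the same curve.

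### 4.3. Arbitrary Latency Functions

Without a bound on steepness, $\Lambda(R)$ can be infinite for all $R$. Following Roughgarden and Tardos [15], we then compare with an optimum that must carry more traffic.

**Theorem 4.6.** *Let $\mathcal U$ be a user constraint, $R>1$, and $\Lambda=R/(R-1)$. The following are equivalent.*

1. *Every instance with continuous nondecreasing separable latencies has a flow that satisfies $\mathcal U$ and costs no more than a system optimum for the demands $(Rd_k)_{k\in K}$.*
2. *$\pi(S_{R,\Lambda}(r),r)\in\mathcal U$ for all $r>1$.*

**Proof.** Assume statement 2. Let $y$ be optimal for the larger demands, and recommend $f=y/R$ to drivers with $\Pr[\Phi\ge r]=S_{R,\Lambda}(r)$ for $r>1$. As in Theorems 4.1 and 4.2, an outcome $x$ is $S_{R,\Lambda}$-balanced and satisfies $\mathcal U$.

If $x_a\le y_a$, arc $a$ contributes at most $\ell_a(y_a)y_a$ to (3.3), by monotonicity. If $x_a>y_a$, then $\Lambda(x_a-f_a)\ge\Lambda(1-1/R)x_a=x_a$, so its contribution is nonpositive. Hence $C(x)\le C(y)$.

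Conversely, assume statement 1. Let $r>1$ and $0<\sigma<S_{R,\Lambda}(r)$, so that $\lambda<R/(R-1)$ in Section 2.2. Choose $u\in(0,1/R)$ with $\lambda(1-u)<1$. Then choose $p$ so large that

$$1>(Ru)^{p+1}+\lambda(1-u).$$

This is (2.4) for the monomial of degree $p$, with $v=1$ and $M=(Ru)^{p+1}$. In the resulting instance, the larger demands can be routed at cost $J(M+Rmc)$ by putting the second OD pair on the bypass. Lemma 2.2 and monotonicity give $\pi(\sigma,r)\in\mathcal U$. Closedness completes the proof. ∎

The conditions of Corollary 4.3 thus apply with $\Lambda=R/(R-1)$. Allowing no detours gives the factor $2$ of [15]. Allowing arbitrary detours for a share $\delta$ gives the factor $1+\sqrt{1-\delta}$ of [4]. Maximum stretch $\varphi$ requires exactly $1+1/\varphi$, and mean stretch $1+\varepsilon$ requires $2-\sqrt{2\varepsilon}+O(\varepsilon)$.

## 5. SUMMARY AND CONCLUSION

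For regular classes of latency functions, one curve describes what route guidance must ask of drivers to guarantee a given efficiency in all multicommodity networks. It determines the price of every monotone, convex and closed constraint on stretch. A single flow meets all constraints under which that efficiency is attainable. When drivers enforce their own tolerances, recommending a system optimum at random gives the best possible worst-case guarantee.

These are worst-case results, and a particular instance may admit a better flow. The lower bound for general constraints uses two OD pairs, and we have not determined the tradeoff for a single pair. Our upper bounds remain valid when stretch is measured against the fastest *used* path, but in that setting we have shown tightness only for the maximum. It also remains open whether balanced flows within the ratio $R$ can be computed efficiently for all regular classes, and what replaces the curve under asymmetric interactions between arcs.
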